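\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{result}{Central Result}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{A continuity criterion for quantum statistical complexity,\\
and its consequences for spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
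\maketitle

\begin{abstract}
The quantum statistical complexity $C_q$ is the infimum of the memory entropy
over all exact pure-state quantum models of a stationary process. Optimal
models are known only in special cases, and $C_q$ can jump under arbitrarily
small changes of the process. Here we show that, at finite-alphabet processes
obeying a mild noise condition, $C_q$ can jump only where a classical quantity,
the transient information, jumps or is infinite. The proof converts an
arbitrary quantum model of one process into an exact finite-window model of a
nearby process at small cost in entropy. The decay exponent it requires is
sharp. For noisy processes of finite transient information it expresses $C_q$
as a limit of finite-dimensional minimizations, with an error bound. It follows
that $C_q$ is a continuous and computable function of the parameters of every
finite-range classical spin chain at positive temperature. For the zero-field
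Dyson chain with couplings $k^{-\alpha}$, $3/2<\alpha<2$, we prove that $C_q$
is finite and continuous above the critical temperature and diverges on
approaching it, whereas the classical statistical complexity is infinite at
every finite temperature of that phase.
\end{abstract}

A measure of structure is of most use when a small change in a system produces
a small change in the measure. The statistical complexity $C_\mu$, the memory
entropy of the simplest classical predictor~\cite{CY}, fails this test. An
arbitrarily weak coupling can split causal states, and raise $C_\mu$ by an
arbitrarily large amount.

Quantum models can store similar predictions in nearly parallel
states~\cite{Gu,Mahoney,Binder}, and so may do better. Suen, Thompson, Garner,
Vedral and Gu~\cite{Suen} defined the quantum statistical complexity $C_q$ by
minimizing over all quantum models, and evaluated it for the nearest-neighbour
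Ising chain. They found that $C_q$ vanishes continuously at infinite
temperature, where $C_\mu$ jumps, and asked how widespread such differences
are. The obstacle to an answer is the minimization. Beyond two causal states the
standard construction can be improved by complex phases~\cite{Liu}, and there
need not be a model that majorizes all others~\cite{Loomis}.

Two earlier works come closest to the question of continuity. Ho, Gu and
Elliott~\cite{Ho} showed that the entropy of the phaseless model, an upper
bound on $C_q$, is stable under perturbations at fixed Markov order. Sundar,
Reaper, Cluskey and Elliott~\cite{Sundar} showed that the true minimum can be
discontinuous, in examples where the excess entropy $E$ also jumps. They also
proved continuity at a memoryless limit when $E\to0$ and the number of causal
states stays bounded.

Here we give a continuity criterion for the true minimum that needs neither a
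memoryless limit nor finitely many causal states. It asks only that the process
be noisy and that its block entropies converge quickly enough. We never identify
an optimal model. We show instead that any model, in any dimension, can be
transferred to a nearby process. This makes $C_q$ computable for all
finite-range spin chains, and reveals a stronger classical--quantum divergence:
in long-range chains $C_q$ locates a critical point, although $C_\mu$ is already
infinite on the way to it.

\head{Framework.}
Let $P$ be a stationary process on an alphabet $\X$ of $q\ge2$ letters. We write
$u,v$ for pasts $\ldots x_{-1}x_0$, $y$ for a future $y_1y_2\ldots$, and $c,w,z$
for finite words, with $y_{1:s}=y_1\ldots y_s$. The law of the future given $u$
is $P_u=P(\cdot|u)$, and its law given that the past ends in $c$ is $P_c$.
Logarithms are natural and $S$ is the von Neumann entropy.

\begin{definition}[Quantum models~\cite{Suen}]\label{def:model}
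A quantum model of $P$ consists of a separable Hilbert space $\mathcal K$, a
quantum instrument $(\mathcal M_x)_{x\in\X}$ on it, and a measurable family of
unit vectors $\psi_u$ such that, for almost every $u$ and every $x$,
\begin{equation}\label{eq:model}
\mathcal M_x(\proj{\psi_u})=P(x|u)\proj{\psi_{ux}}.
\end{equation}
Its entropy is $S(\rho)$, where $\rho=\E\proj{\psi_u}$. The infimum of this
entropy over all quantum models is $C_q(P)$.
\end{definition}

Some authors, including those of~\cite{Sundar}, also require one memory state
per causal state. We keep the unrestricted definition. We do not use Lemma~1
of~\cite{Suen}, which asserts that the restriction costs nothing, because its
replacement argument checks the future statistics but not the update
rule~\eqref{eq:model}.

Let $h_k$ be the entropy of a symbol given the $k$ before it, and
$h=\lim_k h_k$. Set
\begin{equation}
I_L=\sum_{k\ge L}(h_k-h),\qquad \T_m=\sum_{L\ge m}I_L .
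\end{equation}
By the chain rule, $I_L$ is the mutual information between past and future
conditioned on the last $L$ symbols. Thus $I_0=E$ is the excess entropy, and
$\T=\T_0$ is the \emph{transient information} of Crutchfield and
Feldman~\cite{CF}. We compare processes through
$\delta_M(P,P')=\sum_{w\in\X^M}|P(w)-P'(w)|$, and write $P_n\to P$ when the
probability of each finite word converges.

\begin{definition}[Noise]
$P$ is $r$-noisy if $P(w|u)\le1/2$ for every word $w$ of length $r$ and almost
every $u$. It is noisy if this holds for some $r$.
\end{definition}

This condition permits forbidden words. It holds for every spin chain with
summable interactions at positive temperature.

\head{Finite-window machines.}
Suppose $E<\infty$. Then almost every $P_u$ has a density $f_u$ with respect to
the law $\nu$ of the future. Fix a window length $W$, and attach a unit vector
$d(w)$ in some Hilbert space $\mathcal D$ to each $w\in\X^W$. We call these
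vectors \emph{labels}. The label of a longer string is that of its last $W$
symbols. Define memory states in $L^2(\nu;\mathcal D^{\otimes W})$ by
\begin{equation}\label{eq:phi}
\phi_u(y)=\sqrt{f_u(y)}\;\bigotimes_{s=1}^{W}d(uy_{1:s}).
\end{equation}
Constant labels give the standard phaseless construction~\cite{Mahoney,Binder},
and scalar labels play the part of the phases in~\cite{Liu}.

\begin{lemma}[Exactness]\label{lem:exact}
For every choice of labels, the states $\phi_u$ form a quantum model of $P$.
\end{lemma}

Let $C_q^{(W)}(P)\ge C_q(P)$ be the infimum of the entropy over labels with
window $W$. Only their inner products matter, so $\mathcal D=\mathbb C^{q^W}$
suffices.

Entropy is not continuous in infinite dimensions, so we need a way to compare
memories that does not refer to their dimension. For a subspace $\V$ with
projector $\Pi_\V$, let $\ell_\rho(\V)=\Tr\rho(1-\Pi_\V)$ be the weight that
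$\V$ misses.

\begin{lemma}[Entropy comparison]\label{lem:ent}
Let $\rho$ be a state and $\rho'$ a random state, and let $a\ge1$, $\Lambda>1$
and $b_0,b_1,\ldots\ge0$. Suppose that for every finite-dimensional $\V\ne0$ and
every $L\ge0$ there is a random subspace $\V_L$ with
\[
\dim\V_L\le\Lambda^L\dim\V,\qquad \E\,\ell_{\rho'}(\V_L)\le a\,\ell_\rho(\V)+b_L .
\]
Then for every $\theta>0$,
\[
\E S(\rho')+1\le(1+\theta)\Big[a\big(S(\rho)+1\big)+\frac{\ln\Lambda}{\theta}\sum_Lb_L\Big].
\]
\end{lemma}

Applied to constant labels, and combined with Holevo's bound, this already gives
\begin{equation}\label{eq:finite}
E\le C_q\le C_q^{(W)}\le \T\ln q+2\sqrt{\T\ln q}.
\end{equation}
All proofs are in the technical appendix.

\head{Transferring a model between processes.}

\begin{result}
Let $P$ and $P'$ be stationary processes on $\X$ with transient information at
most $\Theta<\infty$, at least one of which is $r$-noisy. For an even integer
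$m\ge2$, put
\[
\kappa=\frac1m+\T_{m/2}(P)+\T_{m/2}(P')+m^4\,\delta_{3m^4}(P,P').
\]
There is a computable constant $K=K(q,r,\Theta)$ such that, for every
$W\ge3m^4$,
\begin{equation}\label{eq:central}
C_q^{(W)}(P')\le C_q(P)+K\kappa^{1/5}.
\end{equation}
In particular, $|C_q(P)-C_q(P')|\le K\kappa^{1/5}$.
\end{result}

The difficulty is that a model of $P$ may depend on the entire past, and is
defined only on $P$-typical pasts. A nearby process $P'$ usually gives those
pasts probability zero. We therefore choose a sparse random set of marker words,
in the spirit of the marker method of ergodic theory~\cite{KS}. At each marker
the given model is restarted on a surrogate past drawn from $P$. The states that
it would release to its environment become the labels in~\eqref{eq:phi}, while
all probabilities are taken from $P'$. The new model is exact by
Lemma~\ref{lem:exact}. A likelihood test discards any surrogate that stops being
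typical, and Lemma~\ref{lem:ent} bounds the entropy.

\begin{corollary}[Continuity]\label{cor:cont}
Let $P$ be noisy with $\T(P)<\infty$, and let $P_n\to P$. If
$\T(P_n)\to\T(P)$, or if $\lim_m\limsup_n\T_m(P_n)=0$, then
$C_q(P_n)\to C_q(P)$.
\end{corollary}

\begin{corollary}[A formula for $C_q$]\label{cor:formula}
Let $P$ be $r$-noisy with $\T(P)\le\Theta$. Let $P^{(M)}$ be the stationary
Markov chain of order $M-1$ that agrees with $P$ on words of length $M$. For
unit vectors $d:\X^M\to\mathbb C^{q^M}$, define the $q^M\times q^M$ matrix
\[
\Gamma^d_{c,c'}=\sum_{y\in\X^M}\sqrt{P^{(M)}(cy)P^{(M)}(c'y)}\,
\prod_{s=1}^M\langle d(cy_{1:s})|d(c'y_{1:s})\rangle .
\]
Then
\[
C_q(P)=\lim_{M\to\infty}\min_dS(\Gamma^d).
\]
For even $m\ge2$ and $M\ge3m^4$ the error is at most $K(1/m+2\T_{m/2})^{1/5}$.
Hence $C_q(P)$ can be computed to any precision from the word probabilities,
$r$, $\Theta$, and a computable upper bound on $\T_m$ that tends to zero.
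\end{corollary}

These results cover any family of noisy processes with a common bound
$I_L\le C(L+1)^{-\gamma}$, $\gamma>1$. That range of exponents cannot be
enlarged.

\begin{proposition}[Sharpness]\label{prop:sharp}
There are $3$-noisy binary Markov chains $P_n$ of finite order, converging to
the fair coin, with $I_L(P_n)\le3/(L+1)$, $\T(P_n)\le5$ and $E(P_n)\to0$, for
which $\liminf_nC_q(P_n)>1/60$.
\end{proposition}

The fair coin has $C_q=0$. Unlike the jumps of~\cite{Sundar}, this one occurs
while the excess entropy is continuous. So $E$ cannot replace $\T$ in
Corollary~\ref{cor:cont}.

\head{Spin chains.}
We now read the spins of a translation-invariant chain from left to right, in
equilibrium at inverse temperature $0\le\beta<\infty$. For Ising pair
interactions the Hamiltonian is
\begin{equation}\label{eq:ham}
\mathcal H=-\sum_{i<j}J_{j-i}x_ix_j-B\sum_ix_i,\qquad x_i=\pm1 .
\end{equation}
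The Dyson chain has $B=0$ and $J_k=k^{-\alpha}$. Its critical inverse
temperature $\beta_c$ is finite for $1<\alpha<2$~\cite{Dyson} and infinite for
$\alpha>2$~\cite{Ruelle}. The phaseless models of its finite-range truncations
were studied in~\cite{Agha}.

\begin{theorem}\label{thm:spin}
\mbox{}
\begin{enumerate}
\item[(a)] For chains of any fixed finite range, with finitely many spin values
and arbitrary many-body couplings, $C_q$ is a continuous and computable
function of $\beta$ and the couplings.
\item[(b)] For the chains~\eqref{eq:ham} with $\|J\|=\sum_kk^2|J_k|<\infty$,
$C_q$ is finite and jointly continuous in $\beta$, $B$ and $J$, with respect to
this norm.
\item[(c)] For the Dyson chain with $\alpha>3/2$, $C_q$ is finite and
continuous on $[0,\beta_c)$, and is there the limit of $C_q$ for the
finite-range truncations. If $3/2<\alpha<2$, then $C_q\to\infty$ as
$\beta\uparrow\beta_c$.
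\item[(d)] In (b) and (c), $C_\mu=\infty$ whenever $\beta>0$ and infinitely many
$J_k$ are nonzero.
\end{enumerate}
\end{theorem}

In each case $C_q$ falls continuously to zero at infinite temperature, as it
does in~\cite{Suen}. For $3/2<\alpha<2$ the two measures disagree more
strongly. The classical one gives the same infinite value to an almost free chain
and to an almost critical one. The quantum one passes continuously from zero to
infinity between them.

\head{Discussion.}
Although $C_q$ is defined by a minimization over unknown models of unbounded
dimension, for noisy processes with controlled transient information it is fixed
to any accuracy by finitely many word probabilities. Within such a family, any
process that fits the observed word frequencies well enough has nearly the right
$C_q$. Finite-window machines exhaust the advantage available to pure-state
models, up to an arbitrarily small error.

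Several questions remain. The computation in Corollary~\ref{cor:formula} is far
from efficient, and we have not optimized the exponent $1/5$. Our criterion is
sufficient and has the sharp decay exponent, but we do not claim that it is
necessary. We have not treated mixed-state generators, nor the finiteness and
continuity of $C_q$ for Dyson chains with $1<\alpha\le3/2$.

\section*{TECHNICAL APPENDIX}

\head{Conventions.}
Fix a version of $P(x|u)$ and define $P_u$ from it by the chain rule. By
stationarity, a property that holds for almost every past also holds, for almost
every $u$, at all $uw$ with $P(w|u)>0$. We discard the exceptional pasts without
further comment.

The Hellinger distance, $\Hel^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, is a
metric that contracts under stochastic maps. Its square is at most
$\|\mu-\mu'\|_1$, and at most the relative entropy $D(\mu\|\mu')$. We write
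$\Hel_N$ for the distance between the laws of the first $N$ symbols. If $c$
denotes the last $L$ symbols of $u$, then
\begin{equation}\label{eq:hel}
\E\,\Hel^2(P_u,P_c)\le\E\,D(P_u\|P_c)=I_L .
\end{equation}
For any event $A$ we have $\Hel\ge\sqrt{\mu'(A)}-\sqrt{\mu(A)}$. Since
$(1-e^{-b/2})^{-1}\le1+2/b$ for $b>0$,
\begin{equation}\label{eq:test}
\mu(A)\le e^{-b}\mu'(A)\quad\Longrightarrow\quad
\mu'(A)\le(1+2/b)^2\,\Hel^2(\mu,\mu').
\end{equation}

\head{Proof of Lemma~\ref{lem:exact}.}
The labels of $uy_{1:s}$ and $vy_{1:s}$ agree for $s\ge W$, so
\[
\langle\phi_u|\phi_v\rangle=\int\sqrt{dP_u\,dP_v}\,
\prod_{s\ge1}\langle d(uy_{1:s})|d(vy_{1:s})\rangle .
\]
Separating the first symbol gives
\[
\langle\phi_u|\phi_v\rangle=\sum_x\sqrt{P(x|u)P(x|v)}\,
\langle d(ux)|d(vx)\rangle\langle\phi_{ux}|\phi_{vx}\rangle .
\]
Hence $\phi_u\mapsto\sum_x\sqrt{P(x|u)}\,|x\rangle\otimes d(ux)\otimes\phi_{ux}$
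extends to an isometry on the closed span of the $\phi_u$. Measuring the first
factor and discarding the second gives~\eqref{eq:model}. \qed

\head{Proof of Lemma~\ref{lem:ent} and of~\eqref{eq:finite}.}
If $\rho$ has eigenvalues $\lambda_i$, Ky Fan's principle gives
\[
k_\rho(s):=\sum_i\min(\lambda_i,e^{-s})
=\min_\V\big[e^{-s}\dim\V+\ell_\rho(\V)\big].
\]
Termwise integration gives $\int_0^\infty k_\rho(s)\,ds=S(\rho)+1$. Given $s$,
take a minimizing $\V$ and $L=\lfloor\theta s/\ln\Lambda\rfloor$. Testing
$\rho'$ with $\V_L$ yields
\[
\E\,k_{\rho'}\big((1+\theta)s\big)\le a\,k_\rho(s)+b_L .
\]
This also holds if $\V=0$, because then $k_\rho(s)=1$. Integration over $s$
proves the lemma.

For~\eqref{eq:finite}, let $\rho$ be pure and let $\rho'$ be the memory of the
machine with constant labels. Let $\V_L$ be spanned by the functions
$\sqrt{f_c}$, $c\in\X^L$, where $f_c=dP_c/d\nu$. By~\eqref{eq:hel} the lemma
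applies with $a=1$, $\Lambda=q$ and $b_L=I_L$. Optimizing $\theta$ gives
$S(\rho')+1\le(1+\sqrt{\T\ln q})^2$. \qed

\head{Proof of the Central Result.}
In this proof $\lesssim$ and $O(\cdot)$ hide computable constants that depend only
on $q,r,\Theta$. Primes refer to $P'$. By~\eqref{eq:finite} we may assume
$\kappa\le1$. Set
\[
\epsilon=m^{-3},\quad N=m^4,\quad\theta=\kappa^{1/5},\quad
\delta=\delta_{3N}(P,P'),\quad a_t=e^{\theta(1+\sqrt{\epsilon t})} .
\]
Fix a model of $P$ with $S(\rho)\le C_q(P)+\theta\lesssim1$. Dilate its
instrument to operators $V_x:\mathcal K\to\mathcal E\otimes\mathcal K$ with
$\sum_xV_x^\dagger V_x=1$. Since the right side of~\eqref{eq:model} has rank at
most one, there are unit vectors $e_{ux}$ with
$V_x\psi_u=\sqrt{P(x|u)}\,e_{ux}\otimes\psi_{ux}$. Iterating along a word $w$ of
length $s$,
\begin{equation}\label{eq:V}
V_w\psi_u=\sqrt{P(w|u)}\;e_{uw_1}\otimes\cdots\otimes e_{uw_{1:s}}\otimes\psi_{uw}.
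\end{equation}
Also $\sum_wV_w^\dagger V_w\le1$ for every prefix-free set of words.

\smallskip\noindent\emph{Step 1: random labels.}
Declare each $z\in\X^m$ a \emph{marker}, independently with probability
$\epsilon$. Independently of this, draw for each $z$ a past $v_z$ from $P$
conditioned to end in $z$. If $P(z)=0$, take any past ending in $z$. We call
these choices the \emph{table}.

Suppose $u=\ldots zw$, where $z$ is the most recently completed marker. The
\emph{age} of $u$ is $t=|w|$. Call $u$ \emph{active} if $t\le N$ and
\begin{equation}\label{eq:pass}
P'(zw_{1:j})<a_j\,P(z)\,P(w_{1:j}|v_z)
\end{equation}
for all $0\le j\le t$. Its \emph{surrogate} is then $\tilde u=v_zw$. All other
pasts are \emph{idle}. An idle past stays idle until the next marker is
completed. For an active past, \eqref{eq:pass} forces $P(z)P(w|v_z)>0$, so
almost surely~\eqref{eq:V} holds at $\tilde u$.

Take $\mathcal D=\mathcal E\otimes\mathcal K$, and fix unit vectors
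$o\in\mathcal K$ and $d_0\in\mathcal D$. If $u$ is active and
$P(x|\tilde u)>0$, put
\[
d(ux)=\begin{cases}
e_{\tilde ux}\otimes\psi_{\tilde ux}&\text{if $ux$ ends in a marker},\\
e_{\tilde ux}\otimes o&\text{otherwise}.
\end{cases}
\]
In all other cases put $d(ux)=d_0$. These labels depend on at most
$N+m+1\le W$ symbols. Once a marker is completed, later labels do not depend on
anything that precedes that marker.

For each table, \eqref{eq:phi} now defines a model of $P'$, with states
$\phi_u$ and memory $\rho'$. From here on $f_u$, $f_c$ and $\nu$ refer to $P'$.
It suffices to bound the average of $S(\rho')$ over tables. Unless marked
otherwise, $\E$ and $\Pr$ refer to the table together with an independent
sequence $(u,y)$ drawn from $P'$.

\smallskip\noindent\emph{Step 2: the surrogates are accurate.}
Consider the words of length $m$ that end at times in $(-N/2,0]$. Let $\B$ be
the event that two of them coincide or that none is a marker. Suppose the words
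ending at $i<j$ coincide. Then the later one is determined by the symbols up to
time $j-m$, even if the two overlap. For an $r$-noisy process this has
probability at most $2^{-\lfloor m/r\rfloor}$. Therefore
\begin{equation}\label{eq:bad}
\Pr(\B)\le N^22^{-\lfloor m/r\rfloor}+\delta+e^{-m/2},
\qquad N\Pr(\B)\lesssim\kappa .
\end{equation}
Let $\tau\ge1$ be the first future time at which a marker is completed. By
stationarity, $\Pr(\tau>N/2)\le\Pr(\B)$.

Let $G$ be the event that $u$ is active and $\B$ does not occur. For active
$u$, let $F$ be the set of futures for which $\tau>N/2$, or $uy_{1:s}$ is idle
for some $s<\tau$. Put
\[
Z(u)=\Hel_N^2(P'_u,P_{\tilde u})+P'_u(F).
\]
We claim that, for every measurable $g\ge0$, and with $t$ the age of $u$,
\begin{align}
\E[\one_G\,g(\tilde u)]&\le(1+O(\theta))\,\E_P\,g,\label{eq:dom}\\
m\Pr(G^c)+\E[\one_G(m+t)Z]&\lesssim\kappa/\theta^2.\label{eq:acc}
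\end{align}

Define an auxiliary law $\Q$ as follows. Draw a word $z$ of length $m$ and its
future $y$ from $P'$. Given $z$, draw $v$ as $v_z$ was drawn, independently of
$y$. Let $\sigma$ be the first $j\ge0$ at which~\eqref{eq:pass} fails with $v,y$
in place of $v_z,w$. By~\eqref{eq:pass} and the stationarity of $P$,
\begin{equation}\label{eq:domt}
\E_\Q[\one_{\sigma>t}\,g(vy_{1:t})]\le a_t\,\E_P\,g .
\end{equation}

Now fix a sequence for which the words defining $\B$ are distinct. Over the
choice of table, its age equals $t<N/2$ with probability
$\pi_t=\epsilon(1-\epsilon)^t$, independently of all the $v_z$. So on $\B^c$ the
joint law of the age, the last marker, its past $v_z$ and the subsequent
symbols is dominated by $\pi\otimes\Q$. Moreover
$a_t\le1+\theta e^{1+\sqrt{\epsilon t}}$ by convexity, so
$\sum_t\pi_ta_t\le1+O(\theta)$. With~\eqref{eq:domt} this
proves~\eqref{eq:dom}.

For~\eqref{eq:acc} we need three estimates. First, for $t<N/2$,
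\begin{equation}\label{eq:Delta}
\Delta_t:=\E_\Q\big[\one_{\sigma>t}\,\Hel_N^2(P'_{zy_{1:t}},P_{vy_{1:t}})\big]
\le4\delta+2a_tI_{m+t}.
\end{equation}
To see this, use the triangle inequality through $P_{zy_{1:t}}$. The first
squared distance has mean at most $2\delta$. The second has mean at most
$a_tI_{m+t}$, by~\eqref{eq:domt} and~\eqref{eq:hel}.

Second, compare the laws of $(v,y_{1:N})$ under $\Q$ and under $P$. The
triangle inequality through the law $P(dv)P(y_{1:N}|z)$ bounds their squared
Hellinger distance by $2\delta+2I_m$. Summing the reverse of~\eqref{eq:pass}
over first failures gives $P(\sigma\le N)\le e^{-\theta}\Q(\sigma\le N)$.
By~\eqref{eq:test},
\begin{equation}\label{eq:early}
\Q(\sigma\le N)\lesssim\theta^{-2}(\delta+I_m).
\end{equation}

Third, let $1\le t<N/2$ and $j=\lfloor t/2\rfloor$. If $t<\sigma\le N$, the test
holds at $j$ and fails at $\sigma$. Hence
\[
P(y_{j+1:\sigma}|vy_{1:j})\le\frac{a_j}{a_\sigma}P'(y_{j+1:\sigma}|zy_{1:j}),
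\qquad \frac{a_j}{a_\sigma}\le e^{-\theta\sqrt{\epsilon t}/4}.
\]
Apply~\eqref{eq:test} conditionally on $v$ and $y_{1:j}$, and average. This
gives
\begin{equation}\label{eq:late}
\Q(t<\sigma\le N)\lesssim\theta^{-2}\Big(1+\frac1{\epsilon t}\Big)
\Delta_{\lfloor t/2\rfloor}.
\end{equation}

We have $\Pr(G^c)\le\Pr(\B)+\Q(\sigma\le N)$. Since $I_L$ is nonincreasing,
$mI_m\le2\T_{m/2}$. Thus~\eqref{eq:bad} and~\eqref{eq:early} bound the first
term of~\eqref{eq:acc}.

On $G$ we have $t<N/2$, and $y\in F$ implies either $\tau>N/2$ or
$t<\sigma\le N$, where $\sigma$ is counted from the last marker of $u$.
Replacing $P'_u$ by $P'_{zw}$ costs $I'_{m+t}$, by~\eqref{eq:hel}. Therefore
\[
\E[\one_G(m+t)Z]\lesssim N\Pr(\B)+\sum_{t<N/2}\pi_t(m+t)
\big[I'_{m+t}+\Delta_t+\Q(t<\sigma\le N)\big].
\]
Note that $\pi_t(m+t)\le(1+\epsilon t)e^{-\epsilon t}$ and
$(1+\epsilon t)e^{-\epsilon t}a_t\lesssim1$. By~\eqref{eq:Delta}, the first two
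terms in the bracket contribute $O(\T'_m+\T_m+N\delta)$. In the third,
use~\eqref{eq:early} for the part proportional to $m$ and~\eqref{eq:late} for
the part proportional to $t$. The latter is at most a constant times
\[
\theta^{-2}\sum_{1\le t<N/2}(1+\epsilon t)e^{-\epsilon t}
\Delta_{\lfloor t/2\rfloor}\lesssim\theta^{-2}(N\delta+\T_m).
\]
This proves~\eqref{eq:acc}.

\smallskip\noindent\emph{Step 3: the new states are nearly linear in the old
ones.}
Let $c$ be a word, possibly empty, with $P'(c)>0$. Let $\tau_c(y)$ be the first
$s\ge1$ for which the finite word $cy_{1:s}$ ends in a complete marker. The
labels at times after $\tau_c$ are determined by $cy$. Define
$A_c:\mathcal K\to L^2(\nu;\mathcal D^{\otimes W})$ by
\[
(A_c\xi)(y)=\sqrt{\frac{f_c(y)}{P'(y_{1:s}|c)}}\;
\iota_s(V_{y_{1:s}}\xi)\otimes\bigotimes_{j=s+1}^Wd(cy_{1:j}),
\qquad s=\tau_c(y),
\]
when $s\le N$ and $P'(y_{1:s}|c)>0$, and by zero otherwise. Here the isometry
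$\iota_s:\mathcal E^{\otimes s}\otimes\mathcal K\to\mathcal D^{\otimes s}$
inserts $o$ after each of the first $s-1$ factors. The words $y_{1:\tau_c}$ form
a prefix-free set, so $\|A_c\|\le1$.

Let $c$ be the last $L$ symbols of $u$. Let $R'$ be the law of a future that
follows $P'_u$ up to time $s=\min(\tau_c,N)$ and $P'_{cy_{1:s}}$ afterwards.
Where this conditional law is undefined, use a fixed arbitrary one. For active
$u$, define $R$ in the same way with $P_{\tilde u}$ in place of $P'_u$. The same
stochastic map produces $R'$ and $R$ from the first $N$ symbols, so
$\Hel(R',R)\le\Hel_N(P'_u,P_{\tilde u})$.

By~\eqref{eq:V}, the measure $\|(A_c\psi_{\tilde u})(y)\|^2\nu(dy)$ is $R$
restricted to the set where $\tau_c\le N$ and $P'(y_{1:\tau_c}|c)>0$. Let
$Y=F^c\cap\{\tau=\tau_c\}$. On $Y$, the definition of the labels shows that
$\phi_u(y)$ and $(A_c\psi_{\tilde u})(y)$ are nonnegative multiples of the same
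unit vector. Both vanish almost everywhere if $P'(y_{1:\tau}|c)=0$. Thus $Y$
contributes at most $\Hel^2(P'_u,R)$ to $\|\phi_u-A_c\psi_{\tilde u}\|^2$. Its
complement contributes at most
\[
2P'_u(Y^c)+2R(Y^c)\le6P'_u(Y^c)+4\Hel^2(P'_u,R).
\]
The triangle inequality through $R'$ now gives
\begin{equation}\label{eq:lin}
\|\phi_u-A_c\psi_{\tilde u}\|^2\lesssim Z(u)+P'_u(\tau\ne\tau_c)+D(P'_u\|R').
\end{equation}
If $L\ge m$ then $\tau=\tau_c$. If $L=0$ then
$\Pr(\tau\ne\tau_c)\le m\epsilon$.

For a fixed sequence, the probability over tables that $\min(\tau_c,N)\le s$ is
at most $\min(1,\epsilon s)$, since $\epsilon N\ge1$. The chain rule for
relative entropy therefore gives
\begin{equation}\label{eq:KL}
\E\,D(P'_u\|R')\le\sum_{s\ge1}\min(1,\epsilon s)(h'_{L+s}-h')
\le\min(I'_L,\epsilon\T').
\end{equation}

\smallskip\noindent\emph{Step 4: the entropy.}
Given a finite-dimensional $0\ne\V\subset\mathcal K$, we construct subspaces
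$\V_L$, depending on the table, and errors $\eta_L$ independent of $\V$, such
that
\begin{equation}\label{eq:dist}
\dim\V_L\le(3q)^L\dim\V,\qquad
\dist(\phi_u,\V_L)\le\one_G\dist(\psi_{\tilde u},\V)+\eta_L .
\end{equation}

For $L<m$, take $\V_L=A_\emptyset\V$. Set
$\eta_L=\|\phi_u-A_\emptyset\psi_{\tilde u}\|$ on $G$, and $\eta_L=1$ elsewhere.
By~\eqref{eq:lin}, \eqref{eq:KL} and~\eqref{eq:acc},
\[
\sum_{L<m}\E\eta_L^2\lesssim
m\big(\Pr(G^c)+\E[\one_GZ]+m\epsilon+\epsilon\T'\big)\lesssim\kappa/\theta^2 .
\]

For $L\ge m$, let $c$ be the last $L$ symbols of $u$. All idle pasts ending in
$c$ have the same labels along every future. The same is true of all active
pasts ending in $c$ with $m+t\le L$. For each of these two classes, replacing
$f_u$ by $f_c$ in~\eqref{eq:phi} gives a single vector, at distance
$\Hel(P'_u,P'_c)$ from $\phi_u$. Let $\V_L$ be spanned by these vectors and the
spaces $A_c\V$, over all $c\in\X^L$ with $P'(c)>0$. Its dimension is at most
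$q^L(\dim\V+2)$. Then~\eqref{eq:dist} holds with
\[
\eta_L=\begin{cases}
\Hel(P'_u,P'_c)&\text{if $u$ is idle, or active with $m+t\le L$},\\
\|\phi_u-A_c\psi_{\tilde u}\|&\text{on $G$, if $m+t>L$},\\
1&\text{otherwise}.
\end{cases}
\]
The second case occurs for $t$ values of $L$. The third occurs only on $\B$, and
for at most $N$ values of $L$. By~\eqref{eq:hel}, \eqref{eq:lin}
and~\eqref{eq:KL},
\[
\sum_{L\ge m}\E\eta_L^2\lesssim\T'_m+\E[\one_G\,tZ]+N\Pr(\B)
\lesssim\kappa/\theta^2 .
\]

Square the distance bound in~\eqref{eq:dist}, use
$(x+x')^2\le(1+\theta)x^2+(2/\theta)x'^2$, and apply~\eqref{eq:dom}. We obtain
\[
\E\,\ell_{\rho'}(\V_L)\le(1+O(\theta))\,\ell_\rho(\V)+\frac2\theta\,\E\eta_L^2 .
\]
Lemma~\ref{lem:ent} gives
\[
\E S(\rho')\le S(\rho)+O(\theta+\kappa/\theta^4)\le C_q(P)+O(\kappa^{1/5}).
\]
Some table does at least as well as the average, which
proves~\eqref{eq:central}. The hypotheses are symmetric in $P$ and $P'$, so the
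two-sided bound follows. \qed

\head{Proof of Corollaries~\ref{cor:cont} and~\ref{cor:formula}.}
Rearranging nonnegative sums gives
\begin{equation}\label{eq:Tsum}
\T_m=\sum_{j\ge m}\binom{j-m+2}{2}(h_j-h_{j+1}).
\end{equation}
Each term is nonnegative and continuous in the word probabilities. If
$\T(P_n)\to\T(P)$, every tail of the series for $\T(P_n)$ therefore converges to
the corresponding tail for $P$. The tail from $j=m$ dominates $\T_m$, so the
first hypothesis of Corollary~\ref{cor:cont} implies the second. The second
makes $\T(P_n)$ eventually bounded, because $\T\le(m+1)\T_m+m^2\ln q$. Now let
$n\to\infty$ and then $m\to\infty$ in the Central Result.

For Corollary~\ref{cor:formula}, \eqref{eq:Tsum} shows that
$\T_j(P^{(M)})\le\T_j(P)$ for all $j$. Also $\delta_{3m^4}(P,P^{(M)})=0$. The
Central Result, used in both directions, gives
\[
C_q(P)-K\kappa^{1/5}\le C_q(P^{(M)})\le C_q^{(M)}(P^{(M)})\le C_q(P)+K\kappa^{1/5}.
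\]
For $P^{(M)}$ and window $M$, the state $\phi_u$ depends only on the last $M$
symbols. The weighted Gram matrix of these states is $\Gamma^d$, which has the
same nonzero spectrum as the memory. So
$C_q^{(M)}(P^{(M)})=\min_dS(\Gamma^d)$.

The number $P^{(M)}(cy)$ is a ratio of products of word probabilities, and is
bounded by each factor in its denominator. It is therefore computable even when
such a factor vanishes. The minimum is that of a computable continuous function
on a finite product of spheres, and can be approximated on a grid. \qed

\head{Proof of Proposition~\ref{prop:sharp}.}
We use the small discrepancy of the inner-product function, a standard tool of
communication complexity~\cite{CG}. For bits $x_t$ and $n\ge3$, let $P_n$ be the
stationary chain of order $3n$ with
\[
P_n(x_t|\ldots x_{t-1})=\frac12\Big(1+\frac{\chi_t}{n}\Big),\qquad
\chi_t=(-1)^{x_t+\sum_{i=1}^nx_{t-i}x_{t-2n-i}} .
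\]
It is $3$-noisy and tends to the fair coin. Every word of length $n$ has
probability at most $e2^{-n}$. We have $h_k-h\le\ln2-h\le n^{-2}$, and $h_k=h$
for $k\ge3n$. Hence $I_L\le(3n-L)_+/n^2$, which gives the stated bounds on
$I_L$, $\T$ and $E$.

Let $O(u,y)=\sum_{t=n+1}^{2n}\chi_t$. The variables $\chi_t-1/n$ are martingale
differences, so $\E O=1$ and $\E O^2\le2n$. Take any quantum model of $P_n$, and
let $(M_y)$ be the POVM that produces its next $2n$ outputs. Put
$O_u=\sum_yO(u,y)M_y$. Then $\|O_u\|\le n$. Since
$O_u^2\le\sum_yO(u,y)^2M_y$, also $\E\|O_u\psi_u\|^2\le2n$.

Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalue at least
$2^{-n/4}$, and let $p=\Tr\rho(1-\Pi)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
1=\E\langle\psi_u|O_u|\psi_u\rangle\le
\big|\E\langle\psi_u|\Pi O_u\Pi|\psi_u\rangle\big|+2\sqrt{2np}+np .
\end{equation}
For each $t$ in the sum, $\chi_t=(-1)^{y_t+a\cdot b}$, where $a$ is a block of
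$n$ bits of $u$ and $b$ is a block of $n$ bits of $y$. Set
$\Xi_b=\E[(-1)^{a\cdot b}\,\Pi\proj{\psi_u}\Pi]$ for each fixed $b$. Parseval's
identity gives $\sum_b\|\Xi_b\|_2^2\le2^n\sum_aP_n(a)^2\le e$. Since
$\Tr\Pi M_y\le2^{n/4}P_n(y)$, the contribution of $\chi_t$ to the first term on
the right of~\eqref{eq:split} is at most
\[
\sum_y|\Tr M_y\Xi_{b(y)}|\le2^{n/4}\sum_bP_n(b)\|\Xi_b\|_2\le e\,2^{-n/4}.
\]
That term thus tends to zero uniformly over models, and
$\sqrt{np}\ge\sqrt3-\sqrt2-o(1)$. Finally $S(\rho)\ge pn(\ln2)/4$, and
$(\sqrt3-\sqrt2)^2(\ln2)/4>1/60$. \qed

\head{Proof of Theorem~\ref{thm:spin}.}
Write $g_k=\E[x_0x_k]$. Besides the Griffiths and FKG inequalities and the basic
theory of Gibbs states~\cite{FV}, we use four published facts.
\begin{enumerate}
\item[(i)] The Gibbs state of~\eqref{eq:ham} is unique if
$\sum_kk|J_k|<\infty$~\cite{Ruelle}. For the Dyson chain it is unique for
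$\beta<\beta_c$, and also at $\beta_c$ if $1<\alpha<2$~\cite{ADS}.
\item[(ii)] For the Dyson chain with $\beta<\beta_c$,
$g_k\le C_\beta k^{-\alpha}$. This is due to Newman and Spohn;
see~\cite[Theorem~1.5]{Aoun}.
\item[(iii)] For the Dyson chain at $\beta_c<\infty$, every finite set $A\ni0$
satisfies $\beta_c\sum_{i\in A,\,j\notin A}g_iJ_{|i-j|}\ge1$. This is the
criterion $\varphi_{\beta_c}(A)\ge1$ of~\cite{DT}, with finite-volume
correlations bounded by $g_i$.
\item[(iv)] In a zero-field Ising ferromagnet with a unique Gibbs state, every
finite sum $U$ of spins satisfies $\E U^4\le3(\E U^2)^2$~\cite{Leb}.
\end{enumerate}
A unique Gibbs state is tail trivial and is the limit of the finite-volume
states with free boundaries. It is also the limit of the Gibbs states for any
parameters that converge to its own, with $J$ converging in $\ell^1$. All these
states are noisy, because the conditional probability of each spin value is
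bounded away from zero.

\smallskip\noindent\emph{Part (a).}
By the Perron--Frobenius theorem, a chain of range $R$ is Markov of order $R$.
Its transition probabilities are positive, and are continuous and computable in
the parameters. In particular a valid $r$ is computable. Also $\T_R=0$ and
$\T\le R^2\ln q$. Corollaries~\ref{cor:cont} and~\ref{cor:formula} apply.

\smallskip\noindent\emph{Finiteness and continuity in (b) and (c).}
We use a conditional form of the area-law argument of~\cite{Wolf}. In finite
volume, condition on the spins $c$ at sites $-L+1,\ldots,0$. The law $\mu$ of
the remaining spins is proportional to a left--right product measure times
$e^\Phi$, where $\Phi=\beta\sum_{i\le-L,\,j\ge1}J_{j-i}x_ix_j$. If $\bar\mu$ is
the product of its two marginals, then
\[
D(\mu\|\bar\mu)\le D(\mu\|\bar\mu)+D(\bar\mu\|\mu)
=\E_\mu\Phi-\E_{\bar\mu}\Phi
=\beta\sum_{i\le-L,\,j\ge1}J_{j-i}\Cov(x_i,x_j|c).
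\]
Each covariance is at most $1$ in absolute value. In a zero-field ferromagnet,
$\E[x_i|c]$ is increasing in $c$. The law of total covariance and FKG then give
$\E\Cov(x_i,x_j|c)\le\Cov(x_i,x_j)$, which is at most $g_{j-i}$ by Griffiths'
inequality.

The quantity $I_L$ is a supremum of continuous functions of word probabilities,
so these bounds pass to infinite volume. There are $k-L$ pairs $(i,j)$ at
distance $k>L$. Summing over $L\ge m$,
\[
\T_m\le\beta\sum_{k>m}k^2|J_k|\quad\text{in (b)},\qquad
\T_m\le\beta\sum_{k>m}k^2J_kg_k\quad\text{in (c)}.
\]
The first bound vanishes uniformly along sequences that converge in norm.
By~(ii), the second is $O(m^{3-2\alpha})$. Griffiths' inequality makes this
uniform over $\beta\le\beta_1<\beta_c$ and over all truncations of $J$. Now
apply~\eqref{eq:finite} and Corollary~\ref{cor:cont}.

\smallskip\noindent\emph{Divergence in (c).}
We have $C_q\ge E$, and $E$ is lower semicontinuous. By~(i) it suffices to prove
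$E=\infty$ at $\beta_c$. We adapt the classical argument that mixing forces
nearly linear growth of the variance~\cite{IL}.

Let $s_n^2=\E(x_1+\cdots+x_n)^2$ at $\beta_c$. Fact~(iii) with $A=[-k,k]$ gives
$1\le C\sum_{|i|\le k}g_i(k+1-|i|)^{1-\alpha}$. Summing over $0\le k<n$ gives
$n\le C'n^{2-\alpha}\sum_{|i|<n}g_i$. Hence
\begin{equation}\label{eq:var}
s_{2n}^2\ge n\sum_{|i|<n}g_i\ge n^\alpha/C' .
\end{equation}
Let $U_n^-=(x_{-n+1}+\cdots+x_0)/s_n$ and $U_n^+=(x_1+\cdots+x_n)/s_n$, and let
$\zeta$ clip its argument to $[-b,b]$. Since $s_n\to\infty$, every weak $L^2$
limit point of $\zeta(U_n^\pm)$ is tail measurable. It is therefore constant, and
zero by spin-flip symmetry. Sums of product functions are dense in $L^1$, so the
integral of $\zeta(U_n^-)\zeta(U_n^+)$ tends to zero under any measure that has a
density with respect to the product of the past and future laws.

If $E<\infty$, the chain itself is such a measure. By~(iv),
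$\E[(U_n^\pm-\zeta(U_n^\pm))^2]\le3/b^2$. Letting $b\to\infty$ gives
$\E[U_n^-U_n^+]\to0$, that is, $s_{2n}^2/s_n^2\to2$. Then
$s_{2^k}^2=2^{k+o(k)}$, which contradicts~\eqref{eq:var}.

\smallskip\noindent\emph{Part (d).}
By the Gibbs property, the conditional log odds of $x_1$ given all other spins
equal $2\beta\big(B+b(u)+\sum_kJ_kx_{1+k}\big)$, where
$b(u)=\sum_kJ_kx_{1-k}$. So the causal state $P_u$ determines $b(u)$ almost
surely.

Choose $n$ nonzero couplings, each less than half the previous one in absolute
value. Condition on all spins except the $n$ that they multiply in $b(u)$. Then
$b(u)$ takes $2^n$ distinct values. Each has probability at most $p^n$, where
$p<1$ bounds the single-spin conditional probabilities. As $n$ is arbitrary,
$b(u)$ has no atoms. Neither does the distribution of causal states, and so
$C_\mu=\infty$. \qed

\end{document}
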